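# The cost of avoiding replications in generalized lambda models fitted by maximum likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized lambda models emulate a stochastic simulator from one run per design point, and are fitted by maximum likelihood. We determine how many runs this estimator needs when the polynomial expansions of the location and log-scale, of sizes $d_1$ and $d_2$, have unconstrained coefficients. We assume uniform inputs on a cube of fixed dimension, total-degree bases, and shape parameters in a fixed interval that allows power tails with finite variance. For Monte Carlo and Latin hypercube designs, the threshold is of order $d_1d_2^2$. Below it, the likelihood is unbounded with probability $1-O(1/d_1)$, and every maximizing sequence approaches the largest possible Hellinger error. No design in general position that determines the scale coefficients can lower the threshold below order $d_1d_2$, and this order is attained. In contrast, for a well-specified model, $N$ runs arranged as duplicates give squared Hellinger error $O((d_1+d_2)\log N/N)$. For bases of equal size, one replication thus reduces a cubic budget to a nearly linear one.

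## 1 Introduction

A stochastic simulator returns a random response $Y(x)$ for each input $x$. When runs are expensive, the law of $Y(x)$ is replaced by an emulator. One must then decide whether to spend the budget on new inputs or on *replications*, that is, repeated runs at the same input.

The generalized lambda model (GLaM) describes $Y(x)$ by a four-parameter distribution whose parameters are expanded in polynomials. It was first fitted to replicated data [1]. Zhu and Sudret [2] then proposed to maximize the conditional likelihood of unreplicated data. They gave a consistency theorem for fixed bases and a fixed compact search space, and their experiments indicated that replications can waste the budget. The model is now used in reliability-based design [3], and a recent review lists it among the emulators that need no replication [4]. We know of no earlier result on how the budget of this estimator must grow with the bases.

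Three lines of work bear on this question. The first concerns *unbounded likelihoods*. It is classical that a likelihood may diverge when the scale vanishes at exactly fitted observations. This happens in mixtures [5], heteroskedastic regression [6] and Student regression [7], and we use the same mechanism. Sample-size thresholds for the existence of the estimator are known in other models, notably logistic regression [8].

The second concerns *polynomial least squares*. For a basis of size $d$ on an interval, order $d^2\log d$ uniform samples ensure stability [9]. Order $d\log d$ suffices in any dimension under a suitable sampling measure and weights [10]. One might hope for similar budgets for a GLaM.

The third concerns *concentration of polynomials* on small sets. It has been studied for classical measures, such as those on intervals and spheres [11, 12]. A lower bound for all designs requires a version valid on arbitrary finite sets.

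In this paper, we show that the hope fails for the global maximizer of the likelihood with unconstrained location and scale coefficients. Take uniform inputs on $[0,1]^M$ with $M$ fixed, bounded shape parameters that allow power tails, and two total-degree bases with size of order $d$ and equal degree. Our results then read as follows.

| Design | Number of runs | Status |
|---|---|---|
| Monte Carlo or Latin hypercube | $d^3$ | sharp order |
| Best design in general position | $d^2$ | sharp order |
| Best design with distinct points | $d^{1+1/M}$ | sharp order for a bounded likelihood |
| Monte Carlo points, each run twice | $d\log d$ | sufficient |

The lower bounds hold for every simulator, and the accuracy guarantees assume a well-specified model. The two middle rows refer to designs that determine the scale coefficients. They rest on a concentration inequality for arbitrary point sets, which we prove by a Borsuk–Ulam argument.

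Sections 2 and 3 collect the facts we need on distributions and polynomials. Section 4 states the theorems, Section 5 gives an explicit example, and Section 6 discusses their scope. The proofs are in the Appendix.

## 2 Generalized lambda distributions

### 2.1 Formulation

Fix $0<a<1/2$ and $b\ge0$, and let the shape $s=(\lambda_3,\lambda_4)$ range over $\Xi=[-a,b]^2$. The tail threshold applied after fitting in [2] corresponds to $a=0.3$. The standardized distribution of [13] has quantile function

$$
Q_s(u)=\int_{1-u}^1t^{\lambda_4-1}\,dt-\int_u^1t^{\lambda_3-1}\,dt .
$$

Its density $f_s$ satisfies

$$
f_s(Q_s(u))=\frac1{u^{\lambda_3-1}+(1-u)^{\lambda_4-1}}
$$

and vanishes outside the range of $Q_s$. For $\theta=(m,g,s)$ we write $f_\theta(y)=e^gf_s(e^g(y-m))$. In the usual notation, $\lambda_1=m$ and $\lambda_2=e^g$.

Throughout, $C$ and $\kappa$ are positive constants that depend only on $a$, $b$ and the input dimension $M$. Their values may change between occurrences.

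### 2.2 Properties

The tails are heaviest at $s=(-a,-a)$. Lemma 1 shows that, for all $s\in\Xi$,

$$
f_s(z)\le C\min\{1,|z|^{-1-1/a}\},\qquad f_{(-a,-a)}(z)\ge\kappa\min\{1,|z|^{-1-1/a}\}. \tag{1}
$$

In particular, $f_s(z)\le C\min\{1,|z|^{-3}\}$.

## 3 Polynomial chaos expansions

Let $\mathcal P_p$ be the space of real polynomials of total degree at most $p$ in $M$ variables, and let $D(p)=\binom{M+p}{M}$ be its dimension. Our results do not depend on the basis chosen for this space.

A design $\mathcal X=(x^{(1)},\dots,x^{(N)})$ *identifies* $\mathcal P_p$ if no nonzero member of $\mathcal P_p$ vanishes on it. Every such design carries a concentrated polynomial, however its points are placed.

**Proposition 1.** *If $\mathcal X$ identifies $\mathcal P_{2k}$, there is a nonzero $r\in\mathcal P_{2k}$ such that*

$$
\sum_{i=1}^Nr(x^{(i)})^4\ \ge\ \frac{D(k)}{4^MN}\Big(\sum_{i=1}^Nr(x^{(i)})^2\Big)^2 .
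$$

The proof is in Appendix A.2.

## 4 Generalized lambda models

### 4.1 Estimation of the model parameters

The input is uniform on $\mathcal D=[0,1]^M$. Given degrees $p_1,p_2\ge1$ and $p_3\le\max\{p_1,p_2\}$, a coefficient vector $c$ specifies

$$
\lambda_1\in\mathcal P_{p_1},\qquad\log\lambda_2\in\mathcal P_{p_2},\qquad\lambda_3,\lambda_4\in\mathcal P_{p_3}.
$$

Put $d_1=D(p_1)$, $d_2=D(p_2)$ and $d=d_1+d_2$. The search space $\mathcal C$ consists of all $c$ whose shape stays in $\Xi$ on $\mathcal D$. Let $q_c(\cdot\mid x)$ be the resulting conditional density. The estimator of [2] maximizes

$$
\mathsf L(c)=\sum_{i=1}^N\log q_c(y^{(i)}\mid x^{(i)}).
$$

Runs are independent given the design. We assume that the simulator has a conditional density $q_0$, and measure the error by the mean squared Hellinger distance

$$
H^2(c)=\int_{\mathcal D}h^2\big(q_c(\cdot\mid x),q_0(\cdot\mid x)\big)\,dx,\qquad h^2(f,f')=1-\int\sqrt{ff'} .
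$$

Thus $0\le H^2\le1$. The model is *well specified* if $q_0=q_{c_0}$ for some $c_0\in\mathcal C$. We distinguish two outcomes.

- The fit **collapses** if $\sup_{\mathcal C}\mathsf L=+\infty$.
- The fit of a well-specified model is **accurate to $\delta$** if $\sup_{\mathcal C}\mathsf L<\infty$ and $H^2(c)\le\delta$ for every $c\in\mathcal C$ with $\mathsf L(c)\ge\mathsf L(c_0)$.

Accuracy covers the maximizers over all compact search spaces containing $c_0$ at once. Collapse excludes any such guarantee, by the next result.

**Proposition 2.** *For fixed data, if $c_k\in\mathcal C$ and $\mathsf L(c_k)\to+\infty$, then $H^2(c_k)\to1$. If the simulator has finite conditional variances, then also $\liminf_k\varepsilon(c_k)\ge1$. Here $\varepsilon$ is the error measure of [2]: the Wasserstein distance of order two, divided by the true standard deviation and averaged over $x$.*

After a collapse, near-maximizers over growing boxes therefore become singular to the true law. Their limiting Wasserstein error is at least that of ignoring the noise and predicting the true mean.

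### 4.2 Monte Carlo and Latin hypercube designs

A Monte Carlo design has independent uniform points. A Latin hypercube design [14], which is the choice in [2], has an independent uniform permutation in each coordinate and independent uniform positions within the strata.

**Theorem 1.** *Run the simulator once at each point of a Monte Carlo or Latin hypercube design of size $N$.*

*(i) If $N\le\kappa d_1d_2^2$, then with probability at least $1-C/d_1$ over the design, the fit collapses for every vector of responses.*

*(ii) Suppose that $N\ge Cd_1d_2^2$ and the model is well specified. With probability at least $1-C/N-Ce^{-d_1}$, the fit is accurate to $Cd\log N/N$ for Monte Carlo designs, and to $C(d\log N/N)^{1/2}$ for Latin hypercube designs.*

### 4.3 Arbitrary designs without replications

Call a set of design points *interpolable* if $\mathcal P_{p_1}$ can take arbitrary values on it. Any $p_1+1$ distinct points are interpolable, as products of affine functions show. A design is in *general position* if all its subsets of at most $d_1$ points are interpolable. This holds almost surely whenever the design has a joint density.

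**Theorem 2.**

*(i) Let $\mathcal X$ consist of $N$ distinct points and identify $\mathcal P_{p_2}$. Put $\nu=d_1$ if $\mathcal X$ is in general position, and $\nu=p_1+1$ otherwise. If*

$$
N\le\frac{a}{3\cdot32^M}\,\nu\,d_2,
$$

*then the fit collapses for every vector of responses.*

*(ii) For every $N\ge Cd_1d_2$, there is a random design of size $N$ that almost surely is in general position and identifies $\mathcal P_{p_2}$, with the following property. For every well-specified model, the fit is accurate to $Cd\log N/N$ with probability at least $1-C/N$.*

*(iii) There is a design of at most $42Mp_1d_2$ distinct points that identifies $\mathcal P_{p_2}$ and on which, almost surely, the fit does not collapse.*

Part (i) is deterministic, so it also covers sequential designs. A design that fails to identify $\mathcal P_{p_2}$ is no remedy, since $\mathsf L$ is then constant along whole lines of scale coefficients.

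### 4.4 Effect of replications

**Theorem 3.** *Let $N$ be even, and run the simulator twice at each of $N/2$ independent uniform points. If the model is well specified, the fit is accurate to $Cd\log N/N$ with probability at least $1-C/N$.*

For instance, let $p_1=p_2\to\infty$ and $d\log d\ll N\ll d^3$. With probability tending to one, $N$ single runs on a Latin hypercube lead to collapse. The same number of runs, arranged as in Theorem 3, gives a vanishing error.

## 5 Application example

Collapse already occurs for small bases. Take a Latin hypercube design with $p_2\ge5$ and $128\le N\le8d_1$. Let

$$
g(x)=r(2x_1-1),\qquad r(t)=t^2\left(t+\tfrac34\right)^2\left(t-\tfrac34\right).
$$

On $[-1,1]$, the mean of $r$ is $3/320$ and its total variation is at most

$$
\tfrac7{64}+3\left(\tfrac9{64}\right)^2+3\left(\tfrac9{32}\right)^2+\tfrac{49}{64}<1.2 .
$$

Each stratum of $x_1$ contains one point, so $\sum_ig(x^{(i)})>3N/320-1.2\ge0$. Moreover, $g$ is positive at no more than $\lceil N/8\rceil\le d_1$ points. By Lemma 2 below, the fit collapses almost surely.

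This covers $128\le N\le528$ for $M=2$ and $p_1=10$, and $128\le N\le2016$ for $M=5$ and $p_1=5$. These degrees belong to the candidate lists of [2], although the adaptive selection used there may return smaller bases.

## 6 Conclusions

In the setting of Section 4.1, the budget of maximum likelihood without replications is governed by a product of the basis sizes. A better design in general position reduces $d_1d_2^2$ to $d_1d_2$, and no further. With duplicates, the sum $d_1+d_2$ suffices up to a logarithm.

The lower bounds concern global maximization with free location and scale coefficients. They do not rule out good local maxima, penalized estimators, or suitably small search spaces. They are therefore compatible with the experiments of [2], which start a local search from a least-squares fit. They show that, below the thresholds, a guarantee for such a procedure must use more than the attainment of a high likelihood. We have not optimized the dependence of the constants on $M$.

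## A Appendix

### A.1 Density bounds and collapse

**Lemma 1.** *The bounds (1) hold. Moreover, for $s_0\in\Xi$ and $0<\delta\le\kappa$,*

$$
\int\sup\big\{f_{(m,g,s)}(z):\ s\in\Xi,\ |m|,|g|,\|s-s_0\|_\infty\le\delta\big\}\,dz\le1+C\delta^{1/40}. \tag{2}
$$

*Proof.* One of $u$ and $1-u$ is at least $1/2$. Hence $Q_s'\ge2^{-b}$ and $f_s\le2^b$.

Suppose that $z=Q_s(u)<-2$. Since $|z|\le\int_u^1t^{\lambda_3-1}dt$, we have $\lambda_3<1/2$. Put $\beta=a(1-\lambda_3)/(1+a)\ge a/3$. The condition $\lambda_3\ge-a$ gives $\lambda_3\ge-\beta$, so $|z|\le u^{-\beta}/\beta$. Therefore

$$
f_s(z)\le u^{1-\lambda_3}\le(\beta|z|)^{-1-1/a}.
$$

For $s=(-a,-a)$ and $z=Q_s(u)$ with $u\le1/2$, we have $f_s(z)\ge u^{1+a}/2$ and $u^{-a}\le a|z|+2^a$. The right tails are treated symmetrically, which proves (1).

For (2), put $\eta=\delta^{1/5}$ and $Q_\theta=m+e^{-g}Q_s$. On $[\eta/2,1-\eta/2]$, the first derivatives of $Q_\theta(u)$ and $\log Q_\theta'(u)$ with respect to $(u,\theta)$ are bounded by $C\eta^{-2}$. Also $Q_\theta'\ge\kappa$. Thus every $z=Q_{s_0}(u)$ with $u\in[\eta,1-\eta]$ equals $Q_\theta(u')$ for some $u'$ with $|u'-u|\le C\eta^3$. It follows that $f_\theta(z)\le(1+C\eta)f_{s_0}(z)$. These values of $z$ contribute at most $1+C\eta$ to the integral.

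For $z<Q_{s_0}(\eta)$, the distribution function of $f_\theta$ is at most $2\eta$. There are two cases.

- If the first component of $s_0$ is at most $1/2$, then $\lambda_3\le3/4$. Hence $f_\theta(z)\le C\min\{\eta^{1/4},z^{-2}\}$, and this bound has integral at most $C\eta^{1/8}$.
- Otherwise $\lambda_3\ge1/4$, and $Q_\theta(0)\ge Q_\theta(\eta)-C\eta^{1/4}\ge Q_{s_0}(\eta)-C\eta^{1/4}$. As $f_\theta\le C$, the contribution is at most $C\eta^{1/4}$.

The same argument applies to $z>Q_{s_0}(1-\eta)$. ∎

**Lemma 2.** *Let $J$ index an interpolable set, let $g\in\mathcal P_{p_2}$, and write $g_i=g(x^{(i)})$. If*

$$
\Psi=\sum_{i\in J}g_i+\sum_{i\notin J}\min\{g_i,-g_i/a\}>0,
$$

*then the fit collapses for every vector of responses.*

*Proof.* Let $\lambda_1$ interpolate the responses on $J$. Set $s=(-a,-a)$ and $\log\lambda_2=tg$ with $t>0$. A point of $J$ contributes $tg_i+\log f_s(0)$ to $\mathsf L$. By (1), any other point contributes at least $tg_i-(1+1/a)t\max\{g_i,0\}-O(1)$, where $O(1)$ does not depend on $t$. Hence $\mathsf L\ge t\Psi-O(1)\to\infty$. ∎

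*Proof of Proposition 2.* Write $g_k$ for the function $\log\lambda_2$ given by $c_k$. Since $f_s\le C$, the supremum norm $\|g_k\|_\infty$ on $\mathcal D$ tends to infinity. Every subsequence has a further subsequence along which $g_k/\|g_k\|_\infty$ converges to a nonzero polynomial. Along it, for almost every $x$, either $g_k(x)\to+\infty$ or $g_k(x)\to-\infty$.

In the first case, (1) shows that the fitted law concentrates on intervals of vanishing length. Their true probability tends to zero. In the second case, the fitted probability of every bounded interval tends to zero. Either way $h^2\to1$, and dominated convergence gives $H^2\to1$.

The standard deviation of $f_s$ lies between two positive constants on $\Xi$. So the fitted standard deviation tends to $0$ or $\infty$ for almost every $x$. The Wasserstein distance is at least the difference of the standard deviations, and Fatou's lemma proves the second claim. ∎

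### A.2 Concentrated polynomials

We construct orthogonal test vectors by a topological argument, an idea familiar from Hersch's eigenvalue bound [15]. The tool is Dold's theorem [16]: if a nontrivial finite group acts freely on the spheres $S^m$ and $S^n$, and there is a continuous equivariant map $S^m\to S^n$, then $m\le n$.

*Proof of Proposition 1.* Let $V\subset\mathbb C^N$ consist of the restrictions to $\mathcal X$ of complex polynomials of degree at most $2k$. Restriction is injective by assumption. The orthogonal projection $K$ onto $V$ is a real symmetric matrix. Put $\pi_i=K_{ii}$, which is positive because $V$ contains the constants. Then

$$
\sum_jK_{ij}^2=\pi_i,\qquad\sum_i\pi_i=D(2k).
$$

Let $n=D(k)$. Call $u\in\mathbb C^N$ *admissible* if $\max_i|u_i|\le1$ and there is a nonzero complex polynomial $F$ of degree at most $k$ with $u_i\overline{F(x^{(i)})}=F(x^{(i)})$ for all $i$.

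*Step 1: there are $n$ admissible vectors that are pairwise orthogonal for the weights $\pi_i$.* Start with $u^1=(1,\dots,1)$. Suppose that $u^1,\dots,u^l$ are given, with $l<n$. For $\eta>0$, define

$$
u_i(F,\eta)=\frac{F(x^{(i)})^2}{|F(x^{(i)})|^2+\eta},\qquad\Phi_\eta(F)=\Big(\sum_i\pi_i\,\overline{u^j_i}\,u_i(F,\eta)\Big)_{j\le l}.
$$

Here $F$ ranges over the unit sphere $S^{2n-1}$ of the complex polynomials of degree at most $k$. The map $\Phi_\eta$ is continuous, and $\Phi_\eta(\zeta F)=\zeta^2\Phi_\eta(F)$ whenever $\zeta^3=1$. If it had no zero, normalizing it would give a map $S^{2n-1}\to S^{2l-1}$ that is equivariant for two free actions of $\mathbb Z/3$. This contradicts Dold's theorem.

Let $F_\eta$ be a zero. Along a suitable sequence $\eta\to0$, we have $F_\eta\to F\ne0$ and $u(F_\eta,\eta)\to u$. The limit $u$ is orthogonal to $u^1,\dots,u^l$. It satisfies $u\bar F=F$ at the points where $F\ne0$, and trivially at the others. So $u$ is admissible, and we take $u^{l+1}=u$.

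*Step 2: every admissible vector satisfies*

$$
\sum_{i,j}K_{ij}^2\,u_i\bar u_j\ge n. \tag{3}
$$

With $U=\operatorname{diag}(u)$, the left side is the squared Frobenius norm $\|KUK\|_F^2$. The products $\bar FP$ with $\deg P\le k$ form an $n$-dimensional subspace of $V$. The matrix $U$ maps $\bar FP$ to $FP$, which lies in $V$ and has the same norm. Thus $KUK$ is an isometry on that subspace, and (3) follows.

*Step 3.* Define $A_{ij}=K_{ij}^2/\sqrt{\pi_i\pi_j}$ and $v^l=(\sqrt{\pi_i}\,u^l_i)_i$. The vectors $v^1,\dots,v^n$ are orthogonal and satisfy $\|v^l\|^2\le D(2k)$. By (3), $\langle Av^l,v^l\rangle\ge n$. Consequently,

$$
\frac{n^3}{D(2k)^2}\le\|A\|_F^2=\sum_{i,j}\frac{K_{ij}^4}{\pi_i\pi_j}\le\sum_i\frac{\sum_jK_{ij}^4}{\pi_i^2},
$$

where the last step uses $2/(\pi_i\pi_j)\le\pi_i^{-2}+\pi_j^{-2}$. Since $D(2k)\le2^Mn$, some index $i$ contributes at least $n/(4^MN)$ to the last sum. Row $i$ of $K$ is the restriction of a real polynomial $r\in\mathcal P_{2k}$ with $\sum_jr(x^{(j)})^2=\pi_i$. This is the required polynomial. ∎

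### A.3 Lower bounds

*Proof of Theorem 2(i).* Take $k=\lfloor p_2/8\rfloor$, so that $d_2\le D(8k+7)\le8^MD(k)$. Put $\gamma=32^{-M}d_2/N$. Proposition 1 gives $r\in\mathcal P_{2k}$ whose values $r_i$ on the design satisfy $\sum r_i^2=1$ and $\sum r_i^4\ge\gamma$.

Let $J=\{i:r_i^2>a\gamma/3\}$. Then $|J|\le3/(a\gamma)\le\nu$, so $J$ is interpolable. Also $\sum_{i\notin J}r_i^4\le a\gamma/3$. For $g=r^4\in\mathcal P_{p_2}$ we obtain

$$
\Psi\ge\gamma-a\gamma/3-\gamma/3>0,
$$

and Lemma 2 applies. ∎

*Proof of Theorem 1(i).* The design is almost surely in general position. If $N\le d_1$, apply Lemma 2 with $g=1$ and all points in $J$.

Otherwise, let $q\ge2$ be the least integer for which $v=q^{-2M}$ satisfies $2(25M)^MNv\le d_1$. Minimality gives

$$
Nv\ge\frac{d_1}{2(100M)^M},\qquad(q-1)^{2M}<2(25M)^M\frac N{d_1}.
$$

Since $d_2\le(2p_2)^M$, a small enough $\kappa$ in the theorem ensures that $4M(q-1)\le p_2$.

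For $t=\sin^2\omega$ with $0\le\omega\le\pi/2$, define

$$
\varphi(t)=\Big(\frac{\sin q\omega}{q\sin\omega}\Big)^6 .
$$

This is a polynomial in $t$ of degree $3(q-1)$. It satisfies $0\le\varphi(t)\le\min\{1,(q^2t)^{-3}\}$, and $\varphi(t)\ge(2/\pi)^6>1/16$ for $t\le q^{-2}$. Hence

$$
I=\int_0^1\varphi\ge\frac1{16q^2},\qquad\int_0^1q^2t\,\varphi(t)\,dt\le\frac3{2q^2}\le24I .
$$

Set

$$
g(x)=\Big(25M-q^2\sum_{j=1}^Mx_j\Big)\prod_{j=1}^M\varphi(x_j).
$$

Its degree is at most $3M(q-1)+1\le p_2$. The preceding bounds give $\int g\ge MI^M\ge16^{-M}v$ and $\int g^2\le Cv$.

Let $J$ index the design points with $q^2\sum_jx_j\le25M$. This region has volume at most $(25M)^Mv$, so $\mathbb E|J|\le d_1/2$.

For both types of design and every square-integrable $\psi$,

$$
\operatorname{Var}\sum_i\psi(x^{(i)})\le\frac{N^2}{N-1}\int\psi^2 .
$$

For Latin hypercubes this is due to Owen [17]. Chebyshev's inequality now yields

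$$
\mathbb P(|J|>d_1)\le\frac4{d_1},\qquad\mathbb P\Big(\sum_ig_i\le0\Big)\le\frac C{Nv}\le\frac C{d_1}.
$$

Outside these events, $J$ is interpolable. Since $g_i\le0$ off $J$, we also have $\Psi=\sum_ig_i>0$. Lemma 2 concludes the proof. ∎

**Remark.** In the last proof, $g_i<0$ off $J$ almost surely, so all standardized residuals tend to zero as $t\to\infty$. Theorem 1(i) therefore also holds with any fixed shape, or with a Gaussian likelihood.

### A.4 A likelihood bound for fixed designs

Write $x_j=(1-\cos\omega_j)/2$, and divide the range $[0,\pi]$ of each $\omega_j$ into $n=7Mp_2$ equal intervals. This divides $\mathcal D$ into $n^M\le Cd_2$ *Chebyshev boxes*. For $g\in\mathcal P_{p_2}$, Bernstein's inequality gives $|\partial g/\partial\omega_j|\le p_2\|g\|_\infty$. Since $\pi/7<1/2$,

$$
|g|\ge\tfrac12\|g\|_\infty\quad\text{on a box containing a maximum point of }|g|. \tag{4}
$$

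The next lemma adapts the truncated likelihood-ratio method of [18]. The additional step is to control the unbounded part of $\mathcal C$.

**Lemma 3.** *Let the model be well specified and $N\ge C$. There are functions $w_c:\mathcal D\to[0,1]$, $c\in\mathcal C$, not depending on the design or the responses, with the following properties.*

*(i) $H^2(c)\le\int w_c$, and the family $\{w_c\}$ has at most $N^{Cd}$ different restrictions to any set of at most $2N$ points.*

*(ii) Suppose that a fixed design either (A) consists of $N/2$ pairs of equal points, or (B) has at least $20d_1$ points in each Chebyshev box. With probability at least $1-C/N$, the function $\mathsf L$ is bounded above, and every $c$ with $\mathsf L(c)\ge\mathsf L(c_0)$ satisfies*

$$
\sum_iw_c(x^{(i)})\le Cd\log N .
$$

*Proof.* A superscript $0$ marks the true parameters. The standardized responses $Z_i=\lambda_2^0(x^{(i)})\big(y^{(i)}-\lambda_1^0(x^{(i)})\big)$ are independent, with densities $f_i=f_{s^0(x^{(i)})}$. In these units, $c$ has the parameter functions

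$$
\theta_c=(m,g,s)=\big(\lambda_2^0(\lambda_1-\lambda_1^0),\ \log(\lambda_2/\lambda_2^0),\ (\lambda_3,\lambda_4)\big).
$$

At each $x$, they are affine in $c$. Using a subscript $i$ for evaluation at $x^{(i)}$, we have

$$
\mathsf L(c)-\mathsf L(c_0)=\sum_i\ell_i,\qquad\ell_i=\log\frac{f_{\theta_i}(Z_i)}{f_i(Z_i)} .
$$

*Step 1: discretization.* Put $\Lambda=17\log N$, $T=8\Lambda$ and

$$
\Theta=[-e^T,e^T]\times[-T,T]\times\Xi .
$$

Partition $\Theta$ by a grid into at most $N^C$ cells of side at most $e^{-T}N^{-120}$. For a cell $R$, let $E_R=\sup_{\theta\in R}f_\theta$. An affine change of variable and (2), with $\delta=N^{-120}$, give $\int E_R\le1+N^{-2}$. Treat the complement of $\Theta$ as one more cell, with $E_R=0$.

If $\theta_c(x)$ lies in a cell $R\subset\Theta$, set $w_c(x)=\sup_{\theta\in R}h^2(f_\theta,f_{s^0(x)})$. Otherwise set $w_c(x)=1$. Clearly $H^2(c)\le\int w_c$.

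At $2N$ given points, the cells are determined by the signs of at most $N^C$ affine functions of $c$. The vector $c$ has at most $3d$ coordinates, and $l$ affine functions on $\mathbb R^{3d}$ have at most $(2l+1)^{3d}$ sign patterns. Thus there are at most $N^{Cd}$ assignments of cells, which proves (i).

Let $R_i$ be the cell of $\theta_i$, and define

$$
\bar\ell_i=\log\big(N^{-2}+E_{R_i}(Z_i)/f_i(Z_i)\big).
$$

Then $\bar\ell_i\ge-2\log N$ always, and $\bar\ell_i\ge\ell_i$ when $\theta_i\in\Theta$.

*Step 2: few responses can be fitted closely.* By (1), $\mathbb P(f_i(Z_i)<t)\le\int\min\{t,Cz^{-2}\}\,dz\le C\sqrt t$. So with probability at least $1-C/N$,

$$
f_i(Z_i)\ge N^{-4}\quad\text{and}\quad|Z_i|\le N^2\qquad\text{for all }i .
$$

Call $i$ *close* for $c$ if $|Z_i-m_i|<N^{-4}$. In case (A), with probability at least $1-C/N$, the two values $Z_i$ in each pair differ by at least $2N^{-4}$. Then no $c$ has two close indices in one pair.

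In case (B), fix a set of $2d_1$ indices. On it, the vectors $(m_i)$ lie in a fixed subspace of dimension $d_1$. Choose $d_1$ coordinates that maximize the absolute determinant in a basis matrix of this subspace. By Cramer's rule, each remaining coordinate is a fixed linear combination of the chosen ones, with coefficients in $[-1,1]$.

If all $2d_1$ indices are close for some $c$, then each of the $d_1$ remaining $Z_i$ is within $(d_1+1)N^{-4}$ of a fixed function of the chosen $Z_j$. This has probability at most $(CN^{-3})^{d_1}$. There are at most $N^{2d_1}$ sets of indices. Hence, with probability at least $1-C/N$, every $c$ has fewer than $2d_1$ close indices.

*Step 3: on these events, for every $c\in\mathcal C$,*

$$
\sum_i\ell_i\le\sum_i\bar\ell_i . \tag{5}
$$

The bound $f_s(z)\le C\min\{1,|z|^{-3}\}$ gives

$$
\ell_i\le g_i+\Lambda\ \text{ for all }i,\qquad\ell_i\le\min\{g_i,-2g_i\}+\Lambda\ \text{ if }i\text{ is not close}. \tag{6}
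$$

If $|g_i|\le T$ and $|m_i|>e^T$, then $|Z_i-m_i|\ge e^T/2$, and the same bound gives $\ell_i\le-T+\Lambda$. It follows that $\ell_i\le\bar\ell_i$ unless $i$ is close and $|g_i|>T$.

In case (A), the partner of such an index is not close. By (6), the two terms $\ell_i$ of the pair sum to at most $-T+2\Lambda\le-4\log N$. This proves (5) in case (A).

In case (B), we may assume that $G=\|g\|_\infty>T$. Each close index has $\ell_i-\bar\ell_i\le G+2\Lambda\le2G$, for a total of at most $4d_1G$. By (4), at least $18d_1$ indices are not close and have $|g_i|\ge G/2$. Each of them has $\ell_i-\bar\ell_i\le-G/2+2\Lambda\le-G/4$, for a total of at most $-4.5d_1G$. This proves (5) in case (B).

The right side of (5) takes finitely many values, all finite, as $c$ varies. So $\mathsf L$ is bounded above.

*Step 4: union bound.* Fix an assignment of cells that arises from some $c$. For any $\theta\in R_i\subset\Theta$,

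$$
\mathbb E\,e^{\bar\ell_i/2}\le\int\sqrt{f_if_\theta}+\int\sqrt{f_i\,(E_{R_i}-f_\theta+N^{-2}f_i)}\le1-h^2(f_\theta,f_i)+\frac2N,
$$

by the Cauchy–Schwarz inequality. Hence $\mathbb E\,e^{\bar\ell_i/2}\le1-w_c(x^{(i)})+2/N$. This also holds for the outer cell. By independence and Markov's inequality,

$$
\mathbb P\Big(\sum_i\bar\ell_i\ge0\Big)\le\exp\Big(2-\sum_iw_c(x^{(i)})\Big).
$$

Sum this bound over the at most $N^{Cd}$ assignments with $\sum_iw_c(x^{(i)})>C'd\log N$. For a large enough constant $C'$, the total is at most $1/N$. Together with (5), this proves (ii). ∎

### A.5 Upper bounds

For the accuracy claims we may assume $N\ge C$, since otherwise the stated probabilities give no constraint.

We use the relative Vapnik–Chervonenkis inequality [19, Theorem 5.1] in the following form. Let a class of sets have at most $W$ traces on any $2k$ points, and let $P_k$ be the empirical measure of $k$ independent draws from $P$. With probability at least $1-4e^{-t}$, every set $A$ of the class satisfies

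$$
P(A)\le2P_k(A)+4(\log W+t)/k .
$$

For $k\le N$, the sets $\{w_c>\tau\}$ with $c\in\mathcal C$ and $\tau\in[0,1]$ have $W\le(2N+1)N^{Cd}$. Integrate the inequality over $\tau$. For $k$ independent uniform points, we find that with probability at least $1-4e^{-t}$,

$$
H^2(c)\le\frac Ck\Big(\sum_{i\le k}w_c(x^{(i)})+d\log N+t\Big)\quad\text{for all }c\in\mathcal C. \tag{7}
$$

*Proof of Theorem 3.* Apply case (A) of Lemma 3 conditionally on the design. Then apply (7) to the $N/2$ distinct points, with $t=\log N$. ∎

*Proof of Theorem 2(ii).* Draw $20d_1$ independent uniform points in each Chebyshev box. For $N\ge Cd_1d_2$, this uses at most $N/2$ points. Draw the others independently and uniformly on $\mathcal D$. The design has a joint density and at least $d_2$ points, so it almost surely is in general position and identifies $\mathcal P_{p_2}$. Apply case (B) of Lemma 3, and then (7) to the second group of points, with $t=\log N$. ∎

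*Proof of Theorem 1(ii).* Let $N_B$ count the design points in a box $B=I_1\times\dots\times I_M$. We claim that, for $\rho\in[0,1]$,

$$
\mathbb E(1-\rho)^{N_B}\le(1-\rho|B|)^N .
$$

For Monte Carlo designs, this is an equality. For a Latin hypercube, condition on the first $M-1$ coordinates, and suppose that $l$ points satisfy their constraints. The conditional expectation is the $l$th elementary symmetric mean of the $N$ nonnegative numbers $1-\rho N|I_M\cap[\frac{j-1}N,\frac jN]|$. By Maclaurin's inequality, it is at most $(1-\rho|I_M|)^l$. Induction on $M$ proves the claim.

The usual Chernoff argument now gives $\mathbb P(N_B\le N|B|/2)\le e^{-N|B|/8}$ for both designs.

For $j\le(n+1)/2$, the $j$th Chebyshev interval from either end has length

$$
\sin\frac\pi{2n}\,\sin\frac{(2j-1)\pi}{2n}\ge\frac j{n^2}.
$$

Our assumption on $N$ ensures that $N\ge40d_1n^{2M}$. Condition (B) therefore fails with probability at most

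$$
2^M\sum_{j_1,\dots,j_M\ge1}e^{-5d_1j_1\cdots j_M}\le Ce^{-d_1}.
$$

For Monte Carlo designs, Lemma 3 and (7), with $k=N$ and $t=\log N$, finish the proof.

For Latin hypercubes, put $\Delta=d\log N$. Lemma 3 gives boundedness. The error bound is trivial if $\Delta>N/16$, so assume otherwise and take $k=\lceil\sqrt{N\Delta}\,\rceil\le N/2$. The first $k$ design points have joint density at most

$$
\prod_{j<k}(1-j/N)^{-M}\le e^{Mk^2/N}\le e^{4M\Delta}.
$$

Thus (7) with $t=(4M+1)\Delta$ fails for these points with probability at most $4e^{-\Delta}\le4/N$. Combined with Lemma 3, it gives $H^2(c)\le C\Delta/k\le C\sqrt{\Delta/N}$ whenever $\mathsf L(c)\ge\mathsf L(c_0)$. ∎

*Proof of Theorem 2(iii).* Choose $D'=\binom{p_2+M-1}{M-1}$ points of $[0,1]^{M-1}$ that identify the polynomials of degree at most $p_2$ in $M-1$ variables. For $M=1$, this is a single point. For each chosen point $x'$, consider the segment $[0,1]\times\{x'\}$. Place $3(p_1+1)$ distinct points inside each of its $7p_2$ one-dimensional Chebyshev intervals. Since $p_2D'\le Md_2$, the design has size

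$$
21(p_1+1)p_2D'\le42Mp_1d_2 .
$$

A member of $\mathcal P_{p_2}$ that vanishes on the design vanishes on all the segments. It then vanishes on every slice $x_1=\text{const}$, so it is zero.

Almost surely, no $p_1+2$ responses on one segment lie on the graph of a univariate polynomial of degree at most $p_1$. Hence there is $\eta>0$, depending on the data, such that every $\lambda_1$ has at most $p_1+1$ residuals of absolute value below $\eta$ on each segment.

Put $g=\log\lambda_2$, and let $G$ be the maximum of $|g|$ on a given segment. By (1), a point with a residual below $\eta$ contributes at most $G+O(1)$ to $\mathsf L$. Any other point contributes at most $-|g_i|+O(1)$. Here $O(1)$ is uniform in $c$. By the one-dimensional case of (4), at least $2(p_1+1)$ points of the second kind have $|g_i|\ge G/2$. Their contributions cancel the at most $p_1+1$ terms $G$. Each segment therefore contributes at most $O(1)$, and $\mathsf L$ is bounded above. ∎
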